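\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}\def\Z{\mathbb Z}\def\I{\mathbb I}
\def\F{\mathcal F}\def\Fn{\mathsf F_n}\def\On{\mathcal O_n}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\title{On the minimax rate and adaptivity of wavelet density estimation for linear processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent Suppose that a linear process has at least $M$ nonzero coefficients and that the characteristic function of its innovations satisfies $|u|^\beta\phi_\varepsilon(u)\in L^1\cap L^\infty$. Under short memory, Beknazaryan, Sang and Adamic estimated the marginal density with integrated mean squared error $O(n^{-1+1/(2M\beta+1)})$, using wavelets and a truncation level that depend on $M$ and $\beta$. We show that the minimax rate under their conditions is the faster rate $n^{-1+1/(2M\beta+2M)}$. It is attained, with no logarithmic loss, by a wavelet estimator that uses no knowledge of the process and needs only one vanishing moment. The same estimator satisfies an oracle inequality with leading constant arbitrarily close to one, without any condition on memory or moments. We determine the exact order of the term that memory adds to its error.

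\medskip\noindent{\bf Keywords}: linear process, wavelet method, minimax rate, oracle inequality, long memory
\end{abstract}

\section{Introduction}
The subject of this paper is the marginal density $f$ of the linear process
\begin{equation}\label{lp}
X_n=\sum_{i=0}^\infty a_i\varepsilon_{n-i}.
\end{equation}
Here the $\varepsilon_i$ are i.i.d.\ real random variables with characteristic function $\phi_\varepsilon$, the $a_i$ are real, $a_0\neq0$, and the series converges almost surely. We observe $X_1,\dots,X_n$ and judge an estimator by its integrated mean squared error (IMSE).

Kernel estimators have a long history in this model. For processes with finite variance, Hall and Hart (1990) and Mielniczuk (1997) gave conditions under which dependence adds to the IMSE a multiple of the variance of the sample mean. Ould Haye and Philippe (2011) found that under cyclical long memory the mean of the squares can take over this role. Limit distributions are due to Wu and Mielniczuk (2002) and, for infinite variance, to Honda (2009). Hall, Lahiri and Truong (1995) studied bandwidth choice for functions of long memory Gaussian processes. For a fixed invertible process with enough moments, the parametric rate can be reached by reconstructing the innovations (Schick and Wefelmeyer (2007)).

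Adaptive wavelet estimators for independent data go back to Donoho et al.\ (1996) and Kerkyacharian, Picard and Tribouley (1996). Under weak dependence or mixing conditions, Gannaz and Wintenberger (2010) analysed wavelet thresholding, Lerasle (2011) proved sharp oracle inequalities for model selection, and Ammous, Dedecker and Duval (2024) thresholded the empirical characteristic function. The work closest to ours is Beknazaryan, Sang and Adamic (2022), abbreviated below as BSA. They assume that at least $M$ coefficients are nonzero, that $\phi_\varepsilon'$ is bounded and that, for some $\gamma\in(0,1]$ and $\beta\ge\gamma$,
\begin{equation}\label{bsa}
\sum_i|a_i|^\gamma<\infty,\qquad 1-|\phi_\varepsilon(u)|^2\le C|u|^{2\gamma},\qquad |u|^\beta\phi_\varepsilon(u)\in L^1(\R)\cap L^\infty(\R).
\end{equation}
Their Theorem 2.1 bounds the IMSE of the linear wavelet estimator by $O(n^{-2M\beta/(2M\beta+1)})$. It requires compactly supported $C^2$ wavelets with $\lceil M\beta\rceil$ vanishing moments, and a truncation level computed from $M\beta$.

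We improve that theorem in three ways. First, we replace $2M\beta+1$ by $2M\beta+2M$ in the rate $n^{-1+1/(2M\beta+1)}$, and prove a matching minimax lower bound for every $M$ and $\beta$. The gain comes from the integrability in \eqref{bsa}, which allows the Fourier transform of $f$ to be large only on a small set. No truncation level gives the linear estimator this rate. Second, our estimator depends on the data alone, and Haar wavelets suffice. Third, we remove the first two conditions in \eqref{bsa} and the condition on $\phi_\varepsilon'$. For arbitrary memory and tails the estimator is asymptotically at least as good as the linear estimator with the best truncation level, and we give a necessary and sufficient condition for it to keep the new rate.

Several of our tools are known. The splitting of the error into a martingale and an average of conditional densities is that of Wu and Mielniczuk (2002). Penalties of the form $t\log(e/t)$, and their use for weighted $\ell^p$ bodies in Gaussian models, come from Birg\'e and Massart (2001). Deciding on a whole resolution level at once is the idea of Kerkyacharian, Picard and Tribouley (1996). Expansions of the bivariate characteristic function appear in Giraitis, Koul and Surgailis (1996) and Ould Haye and Philippe (2011). For projections on single heavy-tailed innovations see Liu, Xiong and Xu (2023) and the references there.

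Section \ref{main} defines the estimator and states the results. Section \ref{examples} applies them to the models simulated by BSA. Section \ref{proofs} contains the proofs.

We write $\iota=\sqrt{-1}$, $\hat h(u)=\int e^{-\iota ux}h(x)dx$, $\phi(u)=\E e^{\iota uX_1}$, and $a_i=0$ for $i<0$. Let $\I=[-1/2,1/2]$, and let $|S|$ be the Lebesgue measure of $S\subset\I$. The norm of $L^2(\R)$ and of $L^2(\I)$ is $\|\cdot\|$, and $\langle h_1,h_2\rangle=\re\int h_1\overline{h_2}$. For a random variable $Y$, $\|Y\|_p=(\E|Y|^p)^{1/p}$. Covariances of complex variables are conjugate linear in the second argument. Positive constants $c,C$ may change between occurrences and never depend on $n$ or on a resolution level. We write $x_n\asymp y_n$ if $cy_n\le x_n\le Cy_n$.

\section{Main results}\label{main}
\begin{assumption}\label{A1}
$\phi_\varepsilon\in L^2(\R)$, and $|u|^{\beta_0}\phi_\varepsilon(u)$ is bounded for some $\beta_0>0$.
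\end{assumption}
This follows from the last condition in \eqref{bsa}. It implies that $a_0\varepsilon_0$ has a density $g$, and that $\|f\|\le\|g\|<\infty$.

\begin{assumption}\label{A2}
The functions $\varphi_{0k}(x)=\varphi(x-k)$ and $\psi_{jk}(x)=2^{j/2}\psi(2^jx-k)$, $j\ge0$, $k\in\Z$, form a real orthonormal basis of $L^2(\R)$. Moreover $|\varphi(x)|+|\psi(x)|\le C(1+|x|)^{-3}$, $\int\psi=0$, and $\psi$ is continuous or is the Haar wavelet.
\end{assumption}
Let $\beta_{jk}=\int f\psi_{jk}$, and let $\hat\alpha_{0k}$ and $\hat\beta_{jk}$ be the sample means of $\varphi_{0k}(X_t)$ and $\psi_{jk}(X_t)$. The linear estimator of BSA and its IMSE are
\[
\hat f_{n,J}=\sum_k\hat\alpha_{0k}\varphi_{0k}+\sum_{j=0}^J\sum_k\hat\beta_{jk}\psi_{jk},\qquad R_n(J)=\E\|\hat f_{n,J}-f\|^2.
\]

Our estimator passes the coefficients of each level through a filter chosen from the data. For $\omega\in\I$ put
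\[
Y_j(\omega)=\sum_k\hat\beta_{jk}e^{2\pi\iota k\omega},\qquad\Theta_j(\omega)=\sum_k\beta_{jk}e^{2\pi\iota k\omega}.
\]
Let $A=\sup_x\sum_k|\psi(x-k)|$, $\kappa=1152A^2$ and $\sigma_j^2=2^j/n$. Define the penalty on $[0,1]$ by $p_j(0)=0$ and
\[
p_j(t)=\kappa\sigma_j^2\,t\log(e/t)\quad\text{if }2^j\le n,\qquad p_j(t)=\kappa\sigma_j^2\,jt\quad\text{if }2^j>n.
\]
Select $S_j\subset\I$ in two steps.
\begin{enumerate}
\item Let $S_j$ minimize $\|Y_j1_{S^c}\|^2+p_j(|S|)$ over measurable $S\subset\I$.
\item If $2^j\le n$ and the minimum exceeds $2\sigma_j^2$, replace $S_j$ by $\I$.
\end{enumerate}
The estimator is
\begin{equation}\label{est}
\tilde f_n=\sum_k\hat\alpha_{0k}\varphi_{0k}+\sum_{j\ge0}\sum_k\tilde\beta_{jk}\psi_{jk},\qquad\tilde\beta_{jk}=\int_{S_j}Y_j(\omega)e^{-2\pi\iota k\omega}d\omega.
\end{equation}
The first step is a one-dimensional problem. Given a function $h$, order $\I$ by decreasing $|h(\omega)|$, breaking ties by $|\omega|$, and call the initial segments the \emph{leading sets} of $h$. There is one of each measure $t\in[0,1]$, and we take the smallest minimizer among the leading sets of $Y_j$. It is symmetric, so $\tilde f_n$ is real. For $2^j>n$ this gives $S_j=\{|Y_j|^2>\kappa j\sigma_j^2\}$. Since $|Y_j|^2\le A^22^j$, the levels $j\ge n$ do not appear in \eqref{est}.

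For an integer $M\ge1$, $\gamma\in(0,1]$, $\beta\ge\gamma$ and $L\ge1$, let $\mathcal C=\mathcal C(M,\beta,\gamma,L)$ be the class of processes \eqref{lp} with
\begin{gather*}
|a_0|\ge1/L,\qquad\#\{i:|a_i|\ge1/L\}\ge M,\qquad\sum_i|a_i|^\gamma\le L,\\
1-|\phi_\varepsilon(u)|^2\le L|u|^{2\gamma},\qquad|u|^\beta|\phi_\varepsilon(u)|\le L,\qquad\int|u|^\beta|\phi_\varepsilon(u)|du\le L.
\end{gather*}
Every process covered by the theorem of BSA belongs to $\mathcal C$ for some $L$. Our first main result is the minimax rate on this class.

\begin{theorem}\label{T1}
Under Assumption \ref{A2}, for all $M,\beta,\gamma,L$ as above,
\[
\sup_{\mathcal C}\E\|\tilde f_n-f\|^2\le Cn^{-1+\frac1{2M(\beta+1)}}.
\]
If $L$ is large enough, depending on $M$ and $\beta$, then every estimator $f_n^*$ based on $X_1,\dots,X_n$ satisfies
\[
\sup_{\mathcal C}\E\|f^*_n-f\|^2\ge cn^{-1+\frac1{2M(\beta+1)}}.
\]
The lower bound remains true if $\mathcal C$ is further restricted by $\E\varepsilon_0^2\le L$ and $|\phi'_\varepsilon|\le L$.
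\end{theorem}

For the linear estimator, on the other hand, the exponent of BSA cannot be improved.

\begin{proposition}\label{P1}
Under Assumption \ref{A2}, for all $M\ge1$ and $\beta>0$ there is a process satisfying the conditions of BSA such that, for infinitely many $n$,
\[
\inf_JR_n(J)\ge c(\log n)^{-2M}n^{-\frac{2M\beta}{2M\beta+1}}.
\]
\end{proposition}

We now drop all conditions on memory and tails. Define the oracle risk $\On=\sum_{j\ge0}\rho_j$ by
\[
\rho_j^*=\inf_{T\subset\I}\big\{\|\Theta_j1_{T^c}\|^2+2p_j(|T|)\big\},\qquad
\rho_j=\begin{cases}\min(\sigma_j^2,\rho_j^*),&2^j\le n,\\ \rho_j^*,&2^j>n.\end{cases}
\]
It depends on the process only through $f$. The choice $T=\emptyset$ shows that
\begin{equation}\label{Olin}
\On\le2^{J+1}/n+B(J)\quad\text{for }2^J\le n,\qquad\text{where }B(J)=\sum_{j>J}\sum_k\beta_{jk}^2.
\end{equation}
The dependence enters through
\[
V_n=\E\|D_n\|^2,\qquad D_n=\frac1n\sum_{t=1}^ng(\cdot-Z_t)-f,\qquad Z_t=X_t-a_0\varepsilon_t.
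\]
To describe the order of $V_n$, let $\tau(x)=\max(-1,\min(x,1))$ and $\tau_i=\tau(a_i\varepsilon_0)$. For a sequence $(x_k)_{k\in\Z}$ write $\Fn[x]=n^{-2}\sum_{s,t=1}^nx_{t-s}$. Put
\[
r_k=\sum_i\Cov(\tau_i,\tau_{i+k}),\qquad q_k=\sum_i\E\tau_i^2\tau_{i+k}^2,\qquad\Lambda_n=\Fn[r]+\Fn[r^2]+\Fn[q].
\]
The three terms are finite and nonnegative, and $c/n\le\Lambda_n\to0$ (see the proof of Lemma \ref{memory}).

\begin{theorem}\label{T2}
Under Assumptions \ref{A1} and \ref{A2}, for each $\delta>0$ there is a constant $C$ such that, for all $n$,
\begin{equation}\label{oracle}
\E\|\tilde f_n-f\|^2\le(1+\delta)(\On+V_n)+C/n.
\end{equation}
Moreover $V_n+1/n\asymp\Lambda_n$. If $B(J)>0$ for all $J$, then
\begin{equation}\label{ratio}
\limsup_{n\to\infty}\frac{\E\|\tilde f_n-f\|^2}{\inf_JR_n(J)}\le1.
\end{equation}
\end{theorem}

\begin{corollary}\label{C1}
In addition to Assumptions \ref{A1} and \ref{A2}, suppose that at least $M$ coefficients are nonzero and that $|u|^\beta\phi_\varepsilon(u)\in L^1(\R)$ for some $\beta>0$. Then
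\[
c\Lambda_n-C/n\le\E\|\tilde f_n-f\|^2\le C\Big(n^{-1+\frac1{2M(\beta+1)}}+\Lambda_n\Big).
\]
Thus the IMSE of $\tilde f_n$ is $O(n^{-1+1/(2M(\beta+1))})$ if and only if $\Lambda_n$ is.
\end{corollary}

\begin{remark}\normalfont
The optimality statement of BSA refers to densities known only to have smoothness $M\beta$. Theorem \ref{T1} shows that \eqref{bsa} carries more information. Like \eqref{bsa}, the class $\mathcal C$ does not restrict the lags of the nonzero coefficients, and for $M\ge2$ our lower bound uses lags that grow with $n$. It therefore does not contradict parametric rates for a fixed process.
\end{remark}

\begin{remark}\normalfont
If infinitely many coefficients are nonzero, Corollary \ref{C1} applies to every $M$. One estimator, with one fixed wavelet, then has IMSE at most $n^{-1+o(1)}+C\Lambda_n$. The value of $\kappa$ is chosen for convenience in the proofs and has not been tuned for practical use.
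\end{remark}

\section{Examples}\label{examples}
We apply the results to the three families simulated by BSA. In the last two, the fractional coefficients are $a_i=\Gamma(i+d)/(\Gamma(d)\Gamma(i+1))$ with $d\notin\Z$, so that $|a_i|\asymp i^{d-1}$.

\emph{Case 1: chi-squared innovations.} With six degrees of freedom, $|\phi_\varepsilon(u)|=(1+4u^2)^{-3/2}$, and \eqref{bsa} allows $\beta<2$. For four nonzero coefficients the theorem of BSA gives $O(n^{-s})$ for $s<16/17$. Theorem \ref{T1} gives $O(n^{-s})$ for $s<23/24$.

\emph{Case 2: Gaussian innovations.} Here $|r_k|+q_k\le C\sum_i|a_ia_{i+k}|$. For $d<0$ this is summable, so the IMSE of $\tilde f_n$ is at most $n^{-1+o(1)}$. For $0<d<1/2$ we have $r_k\asymp(1+|k|)^{2d-1}$, and the IMSE is of exact order $n^{2d-1}$.

\emph{Case 3: heavy tails.} Let $\P(|\varepsilon_0|>x)\asymp x^{-\alpha}$ for $x\ge1$, with $0<\alpha<2$. For arbitrary coefficients,
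\begin{equation}\label{heavy}
\Lambda_n\asymp\Fn[\mu],\qquad\mu_k=\sum_i\min(|a_i|,|a_{i+k}|)^\alpha.
\end{equation}
Indeed, $q_k\ge c\mu_k$. For the converse let $\bar r_k=\sum_i\E|\tau_i\tau_{i+k}|\ge q_k$. All $|\tau_i|$ increase with $|\varepsilon_0|$, so they are positively correlated and $|r_k|\le2\bar r_k$. As $r$ is bounded,
\[
\Lambda_n\le C\Fn[\bar r]=Cn^{-2}\sum_{s\in\Z}\E\Big(\sum_{t=1}^n|\tau_{t-s}|\Big)^2.
\]
Since $|\tau(x)|\le\sum_{l\ge1}2^{1-l}1\{|x|>2^{-l}\}$, Minkowski's inequality gives $\Fn[\bar r]^{1/2}\le C\sum_l2^{-l(1-\alpha/2)}\Fn[\mu]^{1/2}$. This proves \eqref{heavy}. The series $\sum_k\mu_k$ also occurs in a criterion for long range dependence of Makogin et al.\ (2021).

If $|a_i|\asymp i^{-b}$, then $\Lambda_n$ has order $n^{1-\alpha b}$, $n^{-1}\log n$ or $n^{-1}$ according as $1<\alpha b<2$, $\alpha b=2$ or $\alpha b>2$. For Cauchy innovations and $d=-1/2$, a case outside their theorem, BSA observed a poorer fit. Corollary \ref{C1} shows that the IMSE of $\tilde f_n$ is then of exact order $n^{-1/2}$. By Lemma \ref{linear} below, no sequence of levels $J_n\to\infty$ gives the linear estimator a better order.

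\section{Proofs}\label{proofs}
Let $\F_t=\sigma(\varepsilon_s:s\le t)$. Given $\F_{t-1}$, the variable $X_t$ has density $g(\cdot-Z_t)$. For $h\in L^2(\R)$ and $x\in\R$ define functions on $\I$ by
\[
Q_jh(\omega)=\sum_k\Big(\int h\psi_{jk}\Big)e^{2\pi\iota k\omega},\qquad\Psi(x)(\omega)=\sum_k\psi(x-k)e^{2\pi\iota k\omega}.
\]
Then $|\Psi(x)(\omega)|\le A$ and $\E[\Psi(2^jX_t)|\F_{t-1}]=2^{-j/2}Q_jg(\cdot-Z_t)$. For a fixed level $j$ put
\[
\zeta_t=\Psi(2^jX_t)-\E[\Psi(2^jX_t)|\F_{t-1}],\qquad W_t=n^{-1/2}\sum_{s=1}^t\zeta_s.
\]
It follows that
\begin{equation}\label{dec}
Y_j=\Theta_j+d_j+\xi_j,\qquad d_j=Q_jD_n,\qquad\xi_j=\sigma_jW_n.
\end{equation}
The index $j=-1$ will denote the objects of level $0$ with $\varphi$ in place of $\psi$, and $S_{-1}=\I$. Orthogonality of the $\zeta_t$ gives $\E\|\xi_j\|^2\le C2^j/n$ for $j\ge-1$. Let $\ell_j=\|Y_j1_{S_j}-\Theta_j\|^2$. By Parseval's identity, for $2^J\le n$,
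\begin{equation}\label{three}
\E\|\tilde f_n-f\|^2=I_1+I_2+I_3,
\end{equation}
where $I_1,I_2,I_3$ are the sums of $\E\ell_j$ over $-1\le j\le J$, over $J<j\le\log_2n$, and over $j>\log_2n$. Likewise $V_n=\sum_{j\ge-1}\E\|d_j\|^2$. We write $V_{n,J}=\sum_{j>J}\E\|d_j\|^2$.

Subsections \ref{s1} and \ref{s2} deal with $d_j$ and $\Theta_j$, and Subsection \ref{s3} with $\xi_j$. The three sums are estimated in Subsection \ref{s4}, and the proofs are completed in Subsection \ref{s5}.

\subsection{Estimation of $V_n$}\label{s1}
By Plancherel's theorem,
\begin{equation}\label{planch}
V_n=\frac1{2\pi}\int|\phi_\varepsilon(a_0u)|^2\Gamma_n(u)du,\qquad\Gamma_n(u)=\Var\Big(\frac1n\sum_{t=1}^ne^{\iota uZ_t}\Big).
\end{equation}
The first lemma uses the projection method of Sang, Sang and Xu (2018) and BSA.

\begin{lemma}\label{short}
$V_n\le C/n$ uniformly on $\mathcal C$.
\end{lemma}
\begin{proof}
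With $\mathcal P_s=\E[\cdot|\F_s]-\E[\cdot|\F_{s-1}]$ we have $e^{\iota uZ_t}-\E e^{\iota uZ_t}=\sum_{i\ge1}\mathcal P_{t-i}e^{\iota uZ_t}$. The $i$th term has second moment at most $1-|\phi_\varepsilon(a_iu)|^2$, and for fixed $i$ these terms are orthogonal in $t$. Hence $\Gamma_n(u)\le L^3|u|^{2\gamma}/n$. Insert this in \eqref{planch}, and use $\gamma\le\beta$ and $\int|u|^{2\beta}|\phi_\varepsilon|^2\le L^2$.
\end{proof}

The next lemma is not needed for Theorem \ref{T1}.

\begin{lemma}\label{memory}
Under Assumption \ref{A1}, $\sup_u\Gamma_n(u)\le C\Lambda_n$ and $V_n+1/n\asymp\Lambda_n\to0$.
\end{lemma}
\begin{proof}
\emph{Step 1: preliminaries.} Put $v_i=\E\tau_i^2$. The three-series theorem gives $\sum\Var\tau_i<\infty$. Also $a_i\to0$, and $\liminf_{a\to0}a^{-2}\Var\tau(a\varepsilon_0)\ge\frac12\E(\varepsilon_0-\varepsilon_1)^2>0$ by Fatou's lemma. Thus $\sum a_i^2<\infty$. The variable $\tau_i$ has a median of size $O(|a_i|)$, and mean and median differ by at most the standard deviation. Therefore $\sum v_i<\infty$. Both $|r_k|$ and $q_k$ are at most $\sum_i\sqrt{v_iv_{i+k}}$, which tends to $0$ as $|k|\to\infty$. So $\Lambda_n\to0$.

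For a sequence $h=(h_i)_{i\in\Z}$ of functions of $\varepsilon_0$ with $\sum\Var h_i<\infty$, define a seminorm by
\[
N(h)^2=n^{-2}\sum_{s\in\Z}\Var\Big(\sum_{t=1}^nh_{t-s}\Big)=\Fn\Big[\Big(\sum_i\Cov(h_i,h_{i+k})\Big)_k\Big].
\]
In particular $\Fn[r]=N((\tau_i))^2\ge0$, so $\Lambda_n\ge q_0/n>0$. The triangle inequality and expansion of the square give
\begin{align}
N(h)&\le n^{-1/2}\textstyle\sum_i\|h_i\|_2,\label{N1}\\
N(h)^2&\le K^2\Fn[q]&&\text{if }|h_i|\le K\tau_i^2,\label{N2}\\
N(h)^2&\ge K^{-2}\Fn[q]-K^2\textstyle(\sum_iv_i)^2/n&&\text{if }K^{-1}\tau_i^2\le h_i\le K\tau_i^2.\label{N3}
\end{align}
Fix $m\ge1$. Let $Z_t^{(m)}=\sum_{i\ge m}a_i\varepsilon_{t-i}$, and define $\Gamma_n^{(m)}$ from $Z^{(m)}_t$ as in \eqref{planch}. Setting $a_0,\dots,a_{m-1}$ to zero changes $\Fn[r]^{1/2}$ by $O(n^{-1/2})$, by \eqref{N1}. It changes $r$ by a square summable sequence and $q$ by a summable one. So it changes $\Lambda_n+1/n$ by at most a constant factor. In estimating $\Gamma_n^{(m)}$ we may and do define $\tau_i,v_i,r_k,q_k$, and the variables $e_i$ below, from the modified coefficients.

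\emph{Step 2: the linear part.} Put $U=1+|u|$, $e_i=e^{\iota ua_i\varepsilon_0}$, $\phi_i=\E e_i$, $\Phi=\prod_l\phi_l$ and $\Phi_i=\prod_{l\ne i}\phi_l$. We have
\begin{equation}\label{taylor}
|e_i-1|\le2U|\tau_i|,\qquad|e_i-1-\iota u\tau_i|\le2U^2\tau_i^2.
\end{equation}
The conditional expectation of $e^{\iota uZ_t^{(m)}}$ given $\varepsilon_s$ is $\Phi_{t-s}e^{\iota ua_{t-s}\varepsilon_s}$. By Bessel's inequality, $H:=N((\Phi_ie_i))^2\le\Gamma_n^{(m)}(u)$. Since $|\Phi_i-\Phi|\le2U\sqrt{v_i}$, and $N$ ignores additive constants, \eqref{N1}, \eqref{N2} and \eqref{taylor} yield
\begin{equation}\label{lin}
\big|H^{1/2}-|\Phi|N((e_i))\big|\le CU^2n^{-1/2},\qquad\big|N((e_i))-|u|\Fn[r]^{1/2}\big|\le2U^2\Fn[q]^{1/2}.
\end{equation}

\emph{Step 3: the remainder.} Fix a lag $k$. For $x\in[0,1]$ put
\[
c_i=\Cov(e_i,e_{i+k}),\qquad\Sigma=\sum_ic_i,\qquad w_i=\phi_i\overline{\phi_{i+k}}+xc_i,\qquad G_k(x)=\prod_iw_i.
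\]
As $w_i$ is a convex combination of $\phi_i\overline{\phi_{i+k}}$ and $\E e_i\overline{e_{i+k}}$,
\[
|w_i|\le1,\qquad|1-w_i|\le2U(\sqrt{v_i}+\sqrt{v_{i+k}}),\qquad|c_i|\le4U^2\sqrt{v_iv_{i+k}}.
\]
In particular $\sum|c_i|<\infty$, so the product may be differentiated termwise. The covariance of $e^{\iota uZ_0^{(m)}}$ and $e^{\iota uZ_k^{(m)}}$ is $G_k(1)-G_k(0)$, and $G_k'(0)=\sum_ic_i\Phi_i\overline{\Phi_{i+k}}$. Hence
\begin{equation}\label{rem}
\Gamma_n^{(m)}(u)-H=\Fn\Big[\Big(\int_0^1(1-x)G_k''(x)dx\Big)_k\Big].
\end{equation}
The sequence
\[
s_k=\Big(\sum_i(v_i\sqrt{v_{i+k}}+\sqrt{v_i}\,v_{i+k})\Big)^2+\sum_iv_iv_{i+k}
\]
is summable, because $\ell^1*\ell^2\subset\ell^2$. In $G_k''=\sum_{i\ne l}c_ic_l\prod_{h\ne i,l}w_h$ substitute $c_i=c_iw_i+c_i(1-w_i)$, and do the same for $c_l$. With $\Delta=\sum|c_i||1-w_i|\le8U^3\sqrt{s_k}$, this gives
\begin{equation}\label{second}
|G_k''-G_k\Sigma^2|\le2|\Sigma|\Delta+\Delta^2+5\sum_i|c_i|^2\le C\big(U^3|\Sigma|\sqrt{s_k}+U^6s_k\big).
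\end{equation}
By the Cauchy--Schwarz inequality, $\sum_i\E(|\tau_i|\tau_{i+k}^2+\tau_i^2|\tau_{i+k}|)\le C\sqrt{q_k}$. So \eqref{taylor} implies
\begin{equation}\label{Sig}
|\Sigma-u^2r_k|\le CU^4\sqrt{q_k+s_k}.
\end{equation}
Consequently $|G_k''|\le CU^8(r_k^2+q_k+s_k)$. Together with \eqref{lin} and \eqref{rem}, this proves $\Gamma_n^{(m)}(u)\le CU^8\Lambda_n$.

\emph{Step 4: the upper bound.} For the original process, the variables $e^{\iota uZ_t}-\E[e^{\iota uZ_t}|\F_{t-m}]$ have variance at most one and are orthogonal at lags $m$ and more. Therefore
\[
\Gamma_n(u)\le\frac{4m}n+2\Gamma_n^{(m)}(u)\prod_{1\le i<m}|\phi_\varepsilon(a_iu)|^2.
\]
If infinitely many $a_i$ are nonzero, choose $m$ so that the product is $O(U^{-8})$. Otherwise choose $m$ so that $Z_t^{(m)}=0$. In both cases $\Gamma_n(u)\le C\Lambda_n$, and $V_n\le C\Lambda_n$ by \eqref{planch}.

\emph{Step 5: the lower bound.} Take $m=1$. Choose $u_0\in(0,1]$ such that $|\Phi|^2\ge0.9$ and $|\hat g(u)|\ge1/2$ on $[0,u_0]$, and put $\Gamma^*=\int_0^{u_0}\Gamma_n(u)du+1/n$. Then $\Gamma^*\le C(V_n+1/n)$. By \eqref{lin} and $H\le\Gamma_n(u)$,
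\[
\int_0^{u_0}N((e_i))^2du\le C\Gamma^*.
\]
Now $N((e_i))\ge N((1-\re e_i))$. The average of $1-\re e_i$ over $[0,u_0]$ is $1-\sin(u_0a_i\varepsilon_0)/(u_0a_i\varepsilon_0)$, which lies between two constant multiples of $\tau_i^2$. Convexity of $N^2$ and \eqref{N3} give $\Fn[q]\le C\Gamma^*$. The second inequality in \eqref{lin} then gives $\Fn[r]\le C\Gamma^*$. Finally, on $[0,u_0]$,
\[
\big|G_k(x)-|\Phi|^2\big|\le\sum_i|c_i|\le\sum_i(1-|\phi_i|^2)\le-\log|\Phi|^2<0.11.
\]
Thus $\re G_k\ge1/2$, and \eqref{second} and \eqref{Sig} imply $\re G_k''\ge u^4r_k^2/4-C(q_k+s_k)$. By \eqref{rem}, $\Gamma_n(u)\ge u^4\Fn[r^2]/8-C\Fn[q]-C/n$. Integration gives $\Fn[r^2]\le C\Gamma^*$.
\end{proof}

\subsection{Properties of wavelets}\label{s2}
Assumption \ref{A2} gives $|\hat\psi(v)|\le C\min(1,|v|)$. By Plancherel's theorem, $\beta_{jk}=\frac{2^{j/2}}{2\pi}\int e^{-\iota kv}\hat\psi(v)\phi(2^jv)dv$. Comparing Fourier coefficients, we get for almost all $\omega$
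\begin{equation}\label{per}
\Theta_j(\omega)=2^{j/2}\sum_{l\in\Z}\hat\psi\big(2\pi(\omega+l)\big)\,\phi\big(2^j\,2\pi(\omega+l)\big).
\end{equation}

\begin{lemma}\label{rate}
Suppose that $\int|u|^\beta|\phi_\varepsilon|\le L$ with $\beta>0$, and that $M$ coefficients have modulus at least $1/L$. Put $\nu=M(\beta+1)$. Then $\On\le Cn^{-1+1/(2\nu)}$, where $C$ depends only on $M,\beta,L$ and $\psi$.
\end{lemma}
\begin{proof}
Since $|\phi(u)|=\prod_i|\phi_\varepsilon(a_iu)|$, H\"older's inequality gives $\int|u|^\beta|\phi(u)|^{1/M}du\le L^{\beta+2}$. Choose $s$ with $1/\nu<s<\min(1/M,1/(\nu-1))$. By H\"older's inequality again, for $l\ge0$,
\[
\int_{2^l\le|u|<2^{l+1}}|\phi|^s\le C2^{l(1-sM)}2^{-l\beta sM}=C2^{l(1-s\nu)}.
\]
Define the real number $j_*$ by $2^{j_*}=n^{1/(2\nu)}$. As $s<1$ and $0<s\nu-1<s$, \eqref{per} gives
\begin{align*}
m_j:=\int_\I|\Theta_j/\sigma_j|^s&\le Cn^{s/2}2^{-j}\int\min(1,|2^{-j}u|)^s|\phi(u)|^sdu\\
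&\le Cn^{s/2}2^{-j}\sum_{l\ge0}\min(1,2^{(l-j)s})2^{l(1-s\nu)}\le C2^{-(j-j_*)s\nu}.
\end{align*}
The set $T=\{|\Theta_j|>\sigma_j\}$ satisfies $|T|\le m_j$ and $\|\Theta_j1_{T^c}\|^2\le\sigma_j^2m_j$. When $2^j>n$ we have $j\le2(j-j_*)$. So, for either form of the penalty,
\[
\rho_j\le C\sigma_j^2(1+j-j_*)2^{-(j-j_*)s\nu}\qquad(j>j_*).
\]
For $j\le j_*$ use $\rho_j\le\sigma_j^2$. Since $s\nu>1$, the sum over $j$ is at most $C2^{j_*}/n$.
\end{proof}

\begin{lemma}\label{tight}
Under Assumptions \ref{A1} and \ref{A2}, $\sup_nV_{n,J}/(V_n+1/n)\to0$ as $J\to\infty$.
\end{lemma}
\begin{proof}
The primitive $\chi(x)=\int_{-\infty}^x\psi$ is $O((1+|x|)^{-2})$. If $h,h'\in L^2(\R)$, integration by parts and the Cauchy--Schwarz inequality give
\[
\Big|\int h\psi_{jk}\Big|^2\le C4^{-j}\int|h'(x)|^2|\chi(2^jx-k)|dx.
\]
Hence $\|Q_jh\|\le C2^{-j}\|h'\|$. Apply this to the part of $D_n$ with frequencies $|u|\le2^{J/2}$, and apply Bessel's inequality to the rest. Since $\sup_u\Gamma_n(u)\le C(V_n+1/n)$ by Lemma \ref{memory},
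\[
V_{n,J}\le C(V_n+1/n)\Big(2^{-J}+\int_{|u|>2^{J/2}}|\phi_\varepsilon(a_0u)|^2du\Big).
\]
\end{proof}

\subsection{Martingale inequalities}\label{s3}
Assumptions \ref{A1} and \ref{A2} are in force from now on. In Lemmas \ref{mart}--\ref{high}, all constants and the sequence $\eta_j$ depend on the process only through $\beta_0$ and upper bounds for $\|g\|$ and $\sup_u|u|^{\beta_0}|\phi_\varepsilon(a_0u)|$. They are therefore uniform on $\mathcal C$.

For complex $\lambda,w$ write $\lambda\cdot w=\re(\lambda\bar w)$. Given $\F_{t-1}$, the variable $\lambda\cdot\zeta_t(\omega)$ is centered and lies in an interval of length $2A|\lambda|$. Hoeffding's lemma gives, for $t\le n$,
\begin{equation}\label{hoef}
\E e^{\lambda\cdot W_t(\omega)}\le e^{A^2|\lambda|^2/2},\qquad\P(|W_t(\omega)|>x)\le4e^{-x^2/(4A^2)},\qquad\E\|W_t\|^8\le C.
\end{equation}
We also use Rosenthal's inequality for real martingale differences $x_t$ (Hall and Heyde (1980), Theorem 2.12):
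\[
\E\Big|\sum_tx_t\Big|^8\le C\,\E\Big(\sum_t\E[x_t^2|\F_{t-1}]\Big)^4+C\sum_t\E x_t^8.
\]

\begin{lemma}\label{mart}
Let $2^j\le n$, and let $h_t\in L^2(\I)$ be $\F_{t-1}$-measurable. Then
\[
\Big\|n^{-1/2}\sum_{t=1}^n\langle h_t,\zeta_t\rangle\Big\|_8\le C2^{-j/4}\max_t(\E\|h_t\|^8)^{1/8}.
\]
\end{lemma}
\begin{proof}
For fixed $h$, the function $w(x)=\langle h,\Psi(2^jx)\rangle$ has the form $\sum_kb_k\psi(2^jx-k)$ with $\sum b_k^2\le\|h\|^2$. So $|w|\le A\|h\|$ and $\|w\|\le2^{-j/2}\|h\|$, whence
\[
\int w^2(x)g(x-z)dx\le A\|g\|2^{-j/2}\|h\|^2\qquad\text{for all }z.
\]
Thus $\langle h_t,\zeta_t\rangle$ has conditional variance at most $C2^{-j/2}\|h_t\|^2$ and modulus at most $2A\|h_t\|$. Rosenthal's inequality gives the factor $C(2^{-j/4}+n^{-3/8})\le C2^{-j/4}$.
\end{proof}

\begin{lemma}\label{norm}
There are numbers $\eta_j\to0$, independent of $n$, such that $\|W_n\|^2=1+R'+R''$ with $|R'|\le\eta_j$ and $\E R''=0$. If $2^j\le n$, then $\|R''\|_8\le C2^{-j/4}$.
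\end{lemma}
\begin{proof}
Let $z_t=\E[\|\zeta_t\|^2|\F_{t-1}]$, and take
\[
R'=\frac1n\sum_t(z_t-1),\qquad R''=\frac1n\sum_t(\|\zeta_t\|^2-z_t)+\frac2{\sqrt n}\sum_t\langle W_{t-1},\zeta_t\rangle.
\]
The claims about $R''$ follow from Rosenthal's inequality, Lemma \ref{mart} and \eqref{hoef}. The function $K(x)=\|\Psi(x)\|^2=\sum_k\psi^2(x-k)$ is continuous, has period one and has mean one. Also
\[
\big|z_t-\E[K(2^jX_t)|\F_{t-1}]\big|\le2^{-j}\|g\|^2.
\]
For an integer $l\ne0$, $|\E[e^{2\pi\iota l2^jX_t}|\F_{t-1}]|=|\phi_\varepsilon(2\pi l2^ja_0)|\le C2^{-j\beta_0}$. Uniform approximation of $K$ by its Fej\'er polynomials now gives $|z_t-1|\le\eta_j\to0$.
\end{proof}

The next lemma controls the noise on all frequency sets at once. It is the step that avoids a logarithmic loss.

\begin{lemma}\label{sets}
If $2^j\le n$, then with probability at least $1-C4^{-j}$,
\[
\|W_n1_T\|^2\le32A^2|T|\log(e/|T|)\qquad\text{for all measurable }T\subset\I.
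\]
\end{lemma}
\begin{proof}
Fix a complex $\lambda\ne0$. Put $b=2A|\lambda|/\sqrt n$ and $\mathcal E_t(\omega)=e^{\lambda\cdot W_t(\omega)}(\cosh b)^{-t}$. By convexity, $e^x\le\cosh b+(x/b)\sinh b$ for $|x|\le b$. Hence, pathwise,
\[
\mathcal E_t\le\mathcal E_{t-1}+\frac{\tanh b}{b\sqrt n}\,\mathcal E_{t-1}\,\lambda\cdot\zeta_t.
\]
Sum over $t$, integrate over $\I$, and use $(\cosh b)^n\le e^{2A^2|\lambda|^2}$. This gives
\[
\int_\I e^{\lambda\cdot W_n}\le e^{2A^2|\lambda|^2}(1+R_\lambda),\qquad R_\lambda=\Big|n^{-1/2}\sum_t\langle\lambda\mathcal E_{t-1},\zeta_t\rangle\Big|.
\]
By \eqref{hoef}, $\E\|\mathcal E_t\|^8\le e^{32A^2|\lambda|^2}$. So Lemma \ref{mart} gives $\|R_\lambda\|_8\le C2^{-j/4}|\lambda|e^{4A^2|\lambda|^2}$. Integrate in $\lambda$ against the planar Gaussian density $8A^2\pi^{-1}e^{-8A^2|\lambda|^2}$. By Minkowski's inequality,
\[
\int_\I\exp\Big(\frac{|W_n|^2}{32A^2}\Big)\le\frac43+R,\qquad\|R\|_8\le C2^{-j/4}.
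\]
Outside an event of probability $C4^{-j}$ we have $R\le1$, and the integral is less than $e$. Jensen's inequality for the normalized measure on $T$ completes the proof.
\end{proof}

\subsection{Estimation of $I_1$, $I_2$ and $I_3$}\label{s4}
Fix $\delta\in(0,1)$. The constants $C$ below may depend on $\delta$, but not on $J$. By construction, $\|Y_j1_{S_j^c}\|^2\le2\sigma_j^2$ when $2^j\le n$. Hence \eqref{dec} gives
\begin{equation}\label{crude}
\big|\ell_j^{1/2}-\|d_j\|\big|\le\|\xi_j\|+\sqrt2\,\sigma_j\qquad(2^j\le n).
\end{equation}
Squaring and summing, we obtain for $2^J\le n$
\begin{equation}\label{I1}
\tfrac12(V_n-V_{n,J})-C2^J/n\le I_1\le(1+\delta)V_n+C2^J/n.
\end{equation}

\begin{lemma}\label{middle}
There is $J_0$ such that, for $J_0<j\le\log_2n$,
\begin{equation}\label{level}
\E\ell_j\le(1+\delta)\rho_j+C\E\|d_j\|^2+C2^{-j/2}/n.
\end{equation}
\end{lemma}
\begin{proof}
Divide \eqref{dec} by $\sigma_j$ and write it as $y=\theta+d+W$. Let $\ell,\rho,p$ be $\ell_j,\rho_j,p_j$ divided by $\sigma_j^2$, and write $p_T=p(|T|)$. The function $p$ is increasing and subadditive. Let $T_t$ be the leading set of $\theta$ of measure $t$; these sets are not random. One of them, $T_*$, minimizes $F(T)=\|\theta1_{T^c}\|^2+2p_T$, and $\rho=\min(1,F(T_*))$.

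Take a small $\eta\in(0,1/4)$. Terms $O(\eta)$ will have absolute constants. Let $\Omega_j$ be the event that
\begin{enumerate}
\item[(a)] $|\|W\|^2-1|\le\eta$;
\item[(b)] $\|W1_T\|^2\le p_T/36$ for all $T$;
\item[(c)] $|\langle\theta1_{T_t^c},W\rangle|\le3\eta$ for all $t$ such that $\|\theta1_{T_t^c}\|\le3$.
\end{enumerate}
The sets $T_t$ are nested, so any two functions $h_1,h_2$ of the form $\theta1_{T_t^c}$ satisfy $\|h_1-h_2\|^2=|\|h_1\|^2-\|h_2\|^2|$. Those in (c) therefore contain an $\eta$-net of size at most $9\eta^{-2}+1$. Given (a), condition (c) holds if $|\langle h,W\rangle|\le\eta$ on the net. Choose $J_0$ so that $\eta_j\le\eta/2$ for $j>J_0$. Since $\kappa=36\cdot32A^2$, Lemmas \ref{mart}--\ref{sets} give $\P(\Omega_j^c)\le C4^{-j}$. By \eqref{crude}, \eqref{hoef} and H\"older's inequality,
\[
\E\ell1_{\Omega_j^c}\le3\E\|d\|^2+C2^{-3j/2}.
\]
On $\Omega_j\cap\{\|d\|>\eta\}$, \eqref{crude} gives $\ell\le C\|d\|^2$. It remains to prove that
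\begin{equation}\label{goal}
\ell\le(1+O(\eta))\rho+C\|d\|^2\qquad\text{on }\Omega_j\cap\{\|d\|\le\eta\}.
\end{equation}
Then \eqref{level} follows on taking $\eta$ small and multiplying by $\sigma_j^2$.

\emph{Case 1: the minimizer was replaced by $\I$.} Here $\ell=\|W+d\|^2\le1+O(\eta)$. If $F(T_*)<1$, then (a) and (c) give
\[
2<\|y1_{T_*^c}\|^2+p_{T_*}\le F(T_*)+1+O(\eta).
\]
So $\rho\ge1-O(\eta)$ whether or not $F(T_*)<1$, and \eqref{goal} holds.

\emph{Case 2: $S=S_j$ is the minimizer, and $\|y1_{S^c}\|^2+p_S\le2$.} Comparing $S$ with $S\cup T$ and with $S\cap T$, we find for every $T$
\[
\|y1_{T\setminus S}\|^2\le p_T,\qquad\|y1_{S\setminus T}\|^2\ge p_S-p_T.
\]
Put $\theta'=\theta+d$. By (b),
\begin{equation}\label{comp}
\|\theta'1_{T\setminus S}\|\le\tfrac76\sqrt{p_T},\qquad p_S-p_T\le2\|\theta'1_{S\setminus T}\|^2+p_S/18.
\end{equation}
The second inequality implies $p_S/36\le\|\theta'1_{S\setminus T}\|^2+p_T/34$. Therefore
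\[
\|y1_S-\theta'\|^2=\|\theta'1_{S^c\cap T^c}\|^2+\|\theta'1_{T\setminus S}\|^2+\|W1_S\|^2\le\|\theta'1_{T^c}\|^2+2p_T.
\]
With $T=T_*$ this gives $\ell^{1/2}\le F(T_*)^{1/2}+2\|d\|$, which proves \eqref{goal} when $F(T_*)\le1$.

For $F(T_*)>1$ it suffices to show that $\ell\le1+O(\eta)$. Take $T=T_{|S|}$, so that $p_T=p_S\le2$. Since $T$ is a leading set of the same measure as $S$,
\[
\|\theta1_{S\setminus T}\|\le\|\theta1_{T\setminus S}\|\le\tfrac76\sqrt{p_S}+\eta,\qquad
\|\theta1_{T^c}\|\le\|\theta1_{S^c}\|\le\sqrt2+\|W\|+\eta\le3,
\]
where we used \eqref{comp}. Write $1_{S^c}=1_{T^c}+1_{T\setminus S}-1_{S\setminus T}$. Then (b) and (c) give $|\langle\theta1_{S^c},W\rangle|\le\frac7{18}p_S+O(\eta)$. Consequently
\[
2\ge\|y1_{S^c}\|^2+p_S\ge\|\theta1_{S^c}\|^2+1+\big(1-\tfrac1{36}-\tfrac79\big)p_S-O(\eta).
\]
Thus $\|\theta1_{S^c}\|^2+\frac7{36}p_S\le1+O(\eta)$. Finally,
\[
\ell=\|\theta1_{S^c}\|^2+\|(W+d)1_S\|^2\le\|\theta1_{S^c}\|^2+p_S/18+2\eta^2\le1+O(\eta).
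\]
\end{proof}

\begin{lemma}\label{high}
Inequality \eqref{level} also holds when $2^j>n$.
\end{lemma}
\begin{proof}
Keep the normalization of the previous proof, and put $z=\sqrt{\kappa j}$, so that $S=\{|y|>z\}$. At points where $|W|\le z/3$ we have $|y1_S-\theta'|\le\min(|\theta'|,4z/3)$. At other points $|y1_S-\theta'|\le z+|W|\le4|W|$. Integrating separately over $T_*$ and its complement, we get
\[
\ell^{1/2}\le F(T_*)^{1/2}+2\|d\|+4\|W1_{\{|W|>z/3\}}\|.
\]
Here $F(T_*)=\rho$. By \eqref{hoef} and the Cauchy--Schwarz inequality, the last term has second moment at most $Ce^{-16j}$.
\end{proof}

By these two lemmas, $I_2+I_3\le(1+\delta)\On+C(V_{n,J}+1/n)$ for $J\ge J_0$. With \eqref{three} and \eqref{I1} we conclude that
\begin{equation}\label{master}
\E\|\tilde f_n-f\|^2\le(1+\delta)(\On+V_n)+C\big(V_{n,J}+2^J/n\big)\qquad(J\ge J_0,\ n\ge2^J).
\end{equation}
For fixed $J$, the values $n<2^J$ only affect constants, because $\|\tilde f_n\|^2\le C2^n$ and $\|f\|\le\|g\|$.

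For the comparison with linear estimators we need a counterpart of the formula of Hall and Hart (1990).

\begin{lemma}\label{linear}
As $J\to\infty$, uniformly in $n$, $R_n(J)=(1+o(1))\big(2^{J+1}/n+B(J)+V_n\big)$.
\end{lemma}
\begin{proof}
We have $R_n(J)=B(J)+\sum_{j\le J}\E\|\xi_j+d_j\|^2$. By Lemma \ref{norm}, $\sum_{j\le J}\E\|\xi_j\|^2=(1+o(1))2^{J+1}/n$. By Lemma \ref{tight}, $\sum_{j\le J}\E\|d_j\|^2=V_n+o(V_n+1/n)$. Split the cross terms at $K=\lfloor J/2\rfloor$. The modulus of their sum is at most
\[
C(2^KV_n/n)^{1/2}+C(2^JV_{n,K}/n)^{1/2}=o(2^J/n+V_n).
\]
\end{proof}

\subsection{Proofs of the main results}\label{s5}
Both lower bounds use one construction. Let $g_0$ be the density proportional to $(\sin(x/4)/x)^4$. It has finite variance, and its characteristic function $\phi_0$ vanishes outside $[-1,1]$. Take frequencies $u_l\ge3$ at mutual distance at least $3$, and numbers $b_l\ge0$ with $\sum b_l\le1/8$. Then
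\begin{equation}\label{constr}
g_0(x)\Big(1+2\sum_lb_l\cos u_lx\Big)
\end{equation}
is a probability density bounded by $5g_0/4$. If the innovations have this density, then $\E\varepsilon_0^2$, $|\phi'_\varepsilon|$ and $(1-|\phi_\varepsilon(u)|^2)/|u|^{2\gamma}$ are bounded by an absolute constant. The $L^1$ and $L^\infty$ norms of $|u|^\beta\phi_\varepsilon$ are at most $C(1+\sum b_lu_l^\beta)$. Suppose also that $M$ coefficients, including $a_0$, equal one and the others vanish. Because the translates of $\phi_0$ involved have disjoint supports,
\begin{equation}\label{bumps}
\phi(u)=\phi_0^M(u)+\sum_lb_l^M\big(\phi_0^M(u-u_l)+\phi_0^M(u+u_l)\big).
\end{equation}
Equivalently, $f(x)=f_0(x)(1+2\sum b_l^M\cos u_lx)$, where $f_0$ is the $M$-fold convolution of $g_0$.
\medskip

\begin{proof}[Proof of Theorem \ref{T1}]
For the upper bound, take $\delta=1/2$ and $J=J_0$ in \eqref{master}, and apply Lemmas \ref{short} and \ref{rate}. All constants are uniform on $\mathcal C$.

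For the lower bound let $N=\lfloor n^{1/(2M(\beta+1))}\rfloor$ and $b=n^{-1/(2M)}/8$. For $z\in\{0,1\}^N$ use \eqref{constr} with $u_l=3l$ and $b_l=bz_l$, $1\le l\le N$. Put
\[
X_t=\varepsilon_t+\varepsilon_{t-n}+\dots+\varepsilon_{t-(M-1)n}.
\]
Since $bN\le bN^{\beta+1}\le1/8$, these processes belong to the restricted class for some $L$ independent of $n$. The observations $X_1,\dots,X_n$ involve disjoint sets of innovations. They are therefore i.i.d., with a density $f_z\ge3f_0/4$. By \eqref{bumps},
\[
\|f_z-f_{z'}\|^2=2b^{2M}\|f_0\|^2\sum_l|z_l-z_l'|.
\]
If $z$ and $z'$ differ in one coordinate, the Kullback--Leibler divergence between the laws of the sample is at most
\[
n\int\frac{(f_z-f_{z'})^2}{f_{z'}}\le\frac{16}3nb^{2M}\le\frac1{12}.
\]
Assouad's lemma (Tsybakov (2009), Theorem 2.12) states that if these divergences are at most $K$, then every estimator of $z$ has maximal expected Hamming loss at least $Ne^{-K}/4$. Apply it to the index of the density $f_z$ nearest to $f_n^*$. The maximal IMSE is then at least $cNb^{2M}\ge cn^{-1+1/(2M(\beta+1))}$.
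\end{proof}

\begin{proof}[Proof of Proposition \ref{P1}]
Choose $v>0$ with $v\notin\pi\Z$ and $\hat\psi(v)\ne0$. Let $j$ run through the sufficiently large powers of $4$. Use \eqref{constr} with $u_j=2^jv$ and $b_j=j^{-1}2^{-j\beta}$, and let the nonzero coefficients be $a_0=\dots=a_{M-1}=1$. As $\sum b_ju_j^\beta<\infty$, the conditions of BSA hold with $\gamma=\min(\beta,1)$.

Fix such a level $j$. Let $x$ range over a fixed neighborhood of $0$ on which $|\phi_0|^M\ge1/2$, and let $2\pi\omega\equiv v+2^{-j}x$ modulo $2\pi$. In \eqref{per}, $\phi$ is then evaluated at the points $2^j(v+2\pi l)+x$, $l\in\Z$. The summand with $l=0$ has modulus at least $cb_j^M$. The other points are at distance at least $c2^j$ from $0$ and from $\pm u_j$. So they miss the support of $\phi_0$ and of all terms of \eqref{bumps} with index at most $j$. The support of each later translate contains at most one of them. Their total contribution is $O(\sum_{j'>j}b_{j'}^M)=o(b_j^M)$. These $\omega$ form a set of measure $c2^{-j}$, so $\|\Theta_j\|^2\ge cb_j^{2M}$ for large $j$.

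Take $n=\lceil2^{j(2M\beta+1)}\rceil$. If $J<j$, then $R_n(J)\ge\|\Theta_j\|^2\ge cj^{-2M}2^{-2jM\beta}$. If $J\ge j$, then $R_n(J)\ge2^j/n$ by Lemma \ref{linear}. Both bounds are at least of the stated order.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
By Lemma \ref{tight}, we can fix $J$ in \eqref{master} so that $CV_{n,J}\le\delta(V_n+1/n)$. This proves \eqref{oracle} with $2\delta$ in place of $\delta$. The order of $V_n$ is given by Lemma \ref{memory}.

By Lemma \ref{linear}, the infimum of $R_n(J)$ is attained at some $J_n$, and $R_n(J_n)\to0$. Hence $B(J_n)\to0$. If $B(J)>0$ for all $J$, this forces $J_n\to\infty$. Lemma \ref{linear} then shows that $2^{J_n}=o(n)$ and $1/n=o(R_n(J_n))$. Together with \eqref{Olin}, it also gives $\On+V_n\le(1+o(1))R_n(J_n)$. Now \eqref{ratio} follows from \eqref{oracle}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
The upper bound follows from Theorem \ref{T2} and Lemma \ref{rate}. For the lower bound, fix $J$ with $V_{n,J}\le(V_n+1/n)/2$ for all $n$, and apply \eqref{I1} and Lemma \ref{memory}.
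\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Ammous, S., Dedecker, J. and Duval, C. (2024). Adaptive directional estimator of the density in $\R^d$ for independent and mixing sequences. \emph{J. Multivariate Anal.} 203.

Beknazaryan, A., Sang, H. and Adamic, P. (2022). On the integrated mean squared error of wavelet density estimation for linear processes. arXiv:2211.09594.

Birg\'e, L. and Massart, P. (2001). Gaussian model selection. \emph{J. Eur. Math. Soc.} 3, 203--268.

Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding. \emph{Ann. Statist.} 24, 508--539.

Gannaz, I. and Wintenberger, O. (2010). Adaptive density estimation under weak dependence. \emph{ESAIM Probab. Stat.} 14, 151--172.

Giraitis, L., Koul, H. L. and Surgailis, D. (1996). Asymptotic normality of regression estimators with long memory errors. \emph{Statist. Probab. Lett.} 29, 317--335.

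Hall, P. and Hart, J. D. (1990). Convergence rates in density estimation for data from infinite-order moving average processes. \emph{Probab. Theory Related Fields} 87, 253--274.

Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

Hall, P., Lahiri, S. N. and Truong, Y. K. (1995). On bandwidth choice for density estimation with dependent data. \emph{Ann. Statist.} 23, 2241--2263.

Honda, T. (2009). Nonparametric density estimation for linear processes with infinite variance. \emph{Ann. Inst. Statist. Math.} 61, 413--439.

Kerkyacharian, G., Picard, D. and Tribouley, K. (1996). $L^p$ adaptive density estimation. \emph{Bernoulli} 2, 229--247.

Lerasle, M. (2011). Optimal model selection for density estimation of stationary data under various mixing conditions. \emph{Ann. Statist.} 39, 1852--1877.

Liu, H., Xiong, Y. and Xu, F. (2023). Limit theorems for functionals of long memory linear processes with infinite variance. arXiv:2304.02528.

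Makogin, V., Oesting, M., Rapp, A. and Spodarev, E. (2021). Long range dependence for stable random processes. \emph{J. Time Ser. Anal.} 42, 161--185.

Mielniczuk, J. (1997). On the asymptotic mean integrated squared error of a kernel density estimator for dependent data. \emph{Statist. Probab. Lett.} 34, 53--58.

Ould Haye, M. and Philippe, A. (2011). Marginal density estimation for linear processes with cyclical long memory. \emph{Statist. Probab. Lett.} 81, 1354--1364.

Sang, H., Sang, Y. and Xu, F. (2018). Kernel entropy estimation for linear processes. \emph{J. Time Ser. Anal.} 39, 563--591.

Schick, A. and Wefelmeyer, W. (2007). Uniformly root-$n$ consistent density estimators for weakly dependent invertible linear processes. \emph{Ann. Statist.} 35, 815--843.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Wu, W. B. and Mielniczuk, J. (2002). Kernel density estimation for linear processes. \emph{Ann. Statist.} 30, 1441--1459.
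\par}
\end{document}
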